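# Acceleration without Finite Variance: Optimal Stochastic Optimization under Heavy-Tailed Growth Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Growth conditions allow gradient noise to increase with the norm of the gradient. The accelerated rates known under them require finite variance. We show that a finite moment of any order $p\in(1,2)$ is enough. Let $f$ be $L$-smooth and $\mu$-strongly convex with initial gap at most $\Delta$. Let the stochastic gradients be unbiased, with $p$-th central moment at most $\sigma_0^p+\sigma_1^p\|\nabla f\|^p$. Given these parameters, our algorithm reaches expected error $\varepsilon\le\Delta/2$ with

$$\mathcal O\left(\big(1+\sigma_1^{\frac p{p-1}}\big)\sqrt{\frac L\mu}\,\log\frac\Delta\varepsilon+\Big(\frac{\sigma_0^2}{\mu\varepsilon}\Big)^{\frac p{2(p-1)}}\right)$$

samples, where the constant depends only on $p$. The sampled losses need only be differentiable. For $L/\mu\ge64$ and $\varepsilon\le\Delta/256$, we prove a matching lower bound in high dimension for all randomized algorithms that evaluate each sample at most twice. Thus heavy tails in multiplicative noise leave the dependence on the condition number unchanged, without even a logarithmic loss.

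## 1 INTRODUCTION

Our subject is the problem

$$\underset{x\in\mathbb R^d}{\text{minimize}}\ f(x):=\mathbb E_\xi[F(x,\xi)],\tag{SO}$$

where $f$ is smooth and strongly convex with condition number $\kappa=L/\mu$, and is accessed through sampled gradients. Sahoo [Sah22] adapted SVRG [JZ13] to (SO) in a model with two features: the sampled losses are merely differentiable, and the gradient variance is affine in $\|\nabla f\|^2$. With finite variance, momentum methods attain the accelerated dependence $\sqrt\kappa$ in this model [VBS19, CNK20, BSS+23].

Affine variance is meant to describe noisy features and other multiplicative perturbations, which are also a source of heavy tails [HM21]. In least squares, for example, finite gradient variance requires fourth moments of the features. The version of the condition with $p$-th moments has been used for non-convex problems [LZ25]. For convex problems with purely additive heavy-tailed noise, clipped momentum is optimal up to logarithms [SDG+23]. We are not aware of an accelerated guarantee when the multiplicative part has infinite variance.

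The standard tools do not provide one. Put $r=(p-1)/p<1/2$ and take $\sigma_1$ of order one. A robust estimate from $b$ samples is biased, and its relative error has order $b^{-r}$. Acceleration is sensitive to relative errors [KGA+23], and any fixed relative error rules out the accelerated rate for the methods studied in [VG26]. The best upper bound we know for relative error $\beta$ is $\mathcal O(\sqrt\kappa+\beta^2\kappa)$ iterations per digit [GDH26]. It leads to $b(\sqrt\kappa+b^{-2r}\kappa)\ge\kappa$ samples per digit, for every batch size $b$.

In this work, we determine the optimal complexity for every $p\in(1,2)$. We run momentum with cheap, biased estimates, and remove the accumulated bias through a hierarchy of rarely evaluated snapshots.

### 1.1 Notation and Preliminaries

**Gradient Noise.** Extending the terminology of [SR13, CV19, Sah22] to $p$-th moments, we call Assumption 4 below the Growth Condition (GC) if $\sigma_0=0$, and the Weak Growth Condition (WGC) otherwise.

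**Bundles.** A *bundle* $\pi$ is a finitely supported probability measure on $\mathbb R^d$. It defines

$$\ell_\pi(x)=\mathbb E_{w\sim\pi}[f(w)+\langle\nabla f(w),x-w\rangle],\qquad u_\pi=\nabla\ell_\pi,\qquad V_\pi=\mathbb E_{w\sim\pi}\|\nabla f(w)\|^2 .$$

For convex $f$, the affine function $\ell_\pi$ lies below $f$. The algorithm stores only the points and weights of $\pi$. We identify a point with its point mass.

The estimator $\mathrm{Est}(\pi,b)$ forms five independent averages, each of $b$ draws of $\nabla F(w,\xi)$ with $w\sim\pi$. It returns the average whose second nearest neighbour among the other four is closest.

**Envelopes.** Let $f_s(y)=\min_x\{f(x)+\|x-y\|^2/(2s)\}$ be the Moreau envelope. The envelope of $\ell_\pi$ is $\ell_\pi-\frac s2\|u_\pi\|^2$, so

$$\Gamma_s(y,\pi):=f_s(y)-\ell_\pi(y)+\tfrac s2\|u_\pi\|^2\ge0 .$$

The norm is Euclidean, $x^*$ minimizes $f$, and throughout $r=(p-1)/p$ and $a=r/4$.

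Table 1: Samples needed for expected error $\varepsilon$, for fixed $p\in(1,2)$ and constant $\sigma_1$.

| | Growth Condition | Weak Growth Condition |
|---|---|---|
| Upper bound (Theorem 1) | $\mathcal O(\sqrt\kappa\log\frac\Delta\varepsilon)$ | $\mathcal O\big(\sqrt\kappa\log\frac\Delta\varepsilon+(\frac{\sigma_0^2}{\mu\varepsilon})^{1/(2r)}\big)$ |
| Lower bound (under the conditions of Theorem 2) | $\Omega(\sqrt\kappa\log\frac\Delta\varepsilon)$ | $\Omega\big(\sqrt\kappa\log\frac\Delta\varepsilon+(\frac{\sigma_0^2}{\mu\varepsilon})^{1/(2r)}\big)$ |

## 2 MAIN RESULTS

The samples $\xi$ are i.i.d., and we use the following assumptions.

**Assumption 1** ($L$-smoothness). *The gradient of $f$ is $L$-Lipschitz.*

**Assumption 2** ($\mu$-strong Convexity). *The function $f-\frac\mu2\|\cdot\|^2$ is convex, with $\mu>0$.*

**Assumption 3** (Unbiased Gradients). *For every $x$, $\mathbb E[\nabla F(x,\xi)]=\nabla f(x)$.*

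**Assumption 4** (Affine $p$-th Moment). *For some $p\in(1,2)$ and every $x$,*

$$\mathbb E\|\nabla F(x,\xi)-\nabla f(x)\|^p\le\sigma_0^p+\sigma_1^p\|\nabla f(x)\|^p .$$

**Remark 1.** *No convexity or Lipschitz condition is imposed on $F(\cdot,\xi)$.*

Call a problem *normalized* if $L=1$ and $\sigma_1\le1$. Rescaling and minibatching reduce to this case. We now describe one epoch for a normalized problem.

**Parameters.** Fix an integer $M$ with $M^{\min\{a,\,r(1/2-r)\}}\ge2^{10}$. A small constant $\gamma$ and an integer $b$, both depending only on $p$, are chosen in Appendix C. Set

$$\theta=\sqrt\mu,\qquad h=\frac1{104\,\theta},\qquad h_k=(4+2^{-k})h,\qquad n_k=M^k .$$

Let $N=n_{K^*}$ be the power of $M$ in $[840/\theta,\,840M/\theta)$. Let $K$ be the largest integer with $n_K^{1-a}\le N^{1-2r}$. For $1\le k\le K$, put

$$\lambda_k=4^k\theta n_k/\gamma,\qquad s_k=2^{9k}n_k^2/\gamma,\qquad q_k=2^{-6k}.$$

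For $K<k\le K^*$, put $q_k=(n_K/N)(N/n_k)^{1/2+r}$.

**Snapshots.** For $0\le k\le K$, split the times $0,\dots,N-1$ into consecutive *blocks of level $k$*, each of length $n_k$. A block of level $k\ge1$ has $M$ children. Write $x_B,z_B$ for the iterates at the start of block $B$.

For $B=\{t\}$, set $\pi_B=y_t$ and $g_B=g_t$, as computed in Algorithm 1. For $B$ of level $k\ge1$, let $v_B$ be the mean of $g_{B'}$ over its children $B'$, and define

$$y_B=(1-\lambda_k)x_B+\lambda_kz_B,\qquad \pi_B=\mathrm{Snap}(y_B+s_kv_B,\,s_k),\qquad g_B=\mathrm{Est}(\pi_B,bn_k).\tag{1}$$

The procedure Snap is given by Lemma 1. For $B$ of level $K$, also let $g_B^{(K)}=g_B$, and let $g_B^{(k)}=\mathrm{Est}(\pi_B,bn_k)$ for $K<k\le K^*$.

**Algorithm 1** (one epoch, started at $x_0=z_0$). All coins $\omega$ are independent. For $t=0,\dots,N-1$:

1. Set $y_t=(1-\theta)x_t+\theta z_t$, $\ g_t=\mathrm{Est}(y_t,b)$, $\ x_{t+1}=y_t-g_t$ and $S_{\{t\}}=g_t$.
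2. For each block $B$ of level $k=1,\dots,K$ that ends at $t$, in increasing order of $k$, take $\omega_B\sim\mathrm{Bernoulli}(q_k)$ and set
$$S_B=\sum_{B'\text{ child of }B}S_{B'}+\frac{\omega_B}{q_k}\,n_k\,(g_B-v_B).$$
3. If a block $B$ of level $K$ ends at $t$, take $\omega_{B,k}\sim\mathrm{Bernoulli}(q_k)$ and set
$$Z_B=\sum_{k=K+1}^{K^*}\frac{\omega_{B,k}}{q_k}\big(g_B^{(k)}-g_B^{(k-1)}\big).$$
4. Let $\mathcal B_K$ be the finished blocks of level $K$. For $k<K$, let $\mathcal B_k$ be the finished blocks of level $k$ whose parent is unfinished. Set
$$z_{t+1}=z_0-h\sum_{B\in\mathcal B_K}(S_B+n_KZ_B)-\sum_{k<K}h_k\sum_{B\in\mathcal B_k}S_B .$$

Return $\hat x=\frac1N\sum_{t<N}x_t$. A snapshot is computed, once, only when a nonzero coin requires it, either directly or through an ancestor.

### 2.1 Convergence Analysis

The first lemma constructs the snapshots, and the second shows that an epoch contracts the error. The proofs are in the appendices.

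**Lemma 1.** *Consider a normalized problem satisfying Assumptions 1–4. For every $\delta>0$ and $\eta\in(0,1]$ there are a constant $A=A(p,\delta,\eta)$ and a procedure* Snap *with the following property. For all $y$ and $s\ge1$, $\mathrm{Snap}(y,s)$ uses a fixed number of samples, at most $As^{1/2+\delta}$. It returns a bundle $\pi$ with*

$$\mathbb E\,\Gamma_s(y,\pi)\le\eta s^{1-a}G^2,\qquad \mathbb EV_\pi\le9G^2,\qquad\text{where } G^2=\|\nabla f_s(y)\|^2+\sigma_0^2 .$$

**Lemma 2.** *There are constants $\mu_0,C>0$, depending only on $p$, such that the following holds for every normalized problem satisfying Assumptions 1–4 with $\mu\le\mu_0$. The number of samples used by Algorithm 1 depends only on its coins and has mean at most $CN$. Moreover,*

$$\mathbb Ef(\hat x)-f(x^*)\le\tfrac14\big(f(x_0)-f(x^*)\big)+C\sigma_0^2N^{-2r}/\mu .$$

**Theorem 1** (strongly convex, upper bound). *Suppose Assumptions 1–4 hold with known parameters. Suppose the expected initial gap is at most a known $\Delta$, and let $0<\varepsilon\le\Delta/2$. There is a randomized algorithm, evaluating one gradient per sample, whose output satisfies $\mathbb Ef(\hat x)-f(x^*)\le\varepsilon$ and whose number of samples never exceeds:*

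*(i) under GC,* $\ C_p\,(1+\sigma_1^{1/r})\sqrt\kappa\,\log(\Delta/\varepsilon)$;

*(ii) under WGC,*

$$C_p\Big[(1+\sigma_1^{1/r})\sqrt\kappa\,\log\frac\Delta\varepsilon+\Big(\frac{\sigma_0^2}{\mu\varepsilon}\Big)^{1/(2r)}\Big].\tag{2}$$

*The constant $C_p$ depends only on $p$.*

**Theorem 2** (strongly convex, lower bound). *Let $\kappa\ge64$, $\varepsilon\le\Delta/256$ and $\sigma_0,\sigma_1\ge0$. Consider a randomized algorithm that draws at most $n$ samples and evaluates the gradient of each at no more than two points. Suppose it attains expected error $\varepsilon$ in every dimension, on every problem satisfying Assumptions 1–4 and $f(0)-f(x^*)\le\Delta$. Then $n$ is at least (2), with $C_p$ replaced by a constant $c_p>0$.*

**Corollary 1** (non-strongly convex). *Suppose Assumptions 1, 3 and 4 hold with known parameters. Let $f$ be convex, with a minimizer within a known distance $R$ of the starting point. Then expected error $\varepsilon\le LR^2$ is attained with*

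$$C_p\big[(1+\sigma_1^{1/r})\sqrt{LR^2/\varepsilon}+(\sigma_0R/\varepsilon)^{1/r}\big]$$

*samples.*

**Discussion.** The following picture motivates the construction. Over $n$ accelerated steps, individual gradients can be $\sqrt n$ times larger than their average, and the average is what momentum accumulates. Since $r<1/2$, an error of $n^{-r}$ times an individual gradient can overwhelm it.

A snapshot replaces the lower model of a block by another lower model. The new model has nearly the same slope, but it is built from points with *small* gradients, where the noise is small too. As in SVRG, a control variate keeps the correction small. Here it is small because slopes are matched, so no continuity of the sampled gradients is needed.

Several ingredients are borrowed:

- line 1 is linear coupling [AO17], and Est is a median of means [NY83, HS16];
- Snap nests accelerated proximal methods [Nes05, LMH15], analysed with inexact oracles as in [DGN14];
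- the coins implement multilevel debiasing [BG15], which was applied to proximal steps in [ACJ+21, CJJS22];
- nested snapshots appear in [ZXG18], and the decreasing steps $h_k$ resemble Lookahead [ZLHB19].

What is new here is the slope-matching snapshot (1) and the analysis showing that the whole hierarchy costs only a constant factor.

**Remark 2.** *The result does not extend to $p=1$. The oracle $(\omega/q)\nabla f$ with $\omega\sim\mathrm{Bernoulli}(q)$ is unbiased and has mean error at most $2\|\nabla f\|$, however small $q$ is.*

## 3 CONCLUSION

For smooth strongly convex objectives and unbiased noise with an affine $p$-th moment, $1<p<2$, we obtained the complexity (2). It is optimal up to a factor depending on $p$, in the oracle model and parameter range of Theorem 2. That factor is very large, and the algorithm needs the problem parameters. A practical method with the same guarantee, and the exact integrability threshold for acceleration, remain open.

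## A Preliminaries

Independent centred random vectors satisfy $\mathbb E\|\sum_i Y_i\|^p\le2\sum_i\mathbb E\|Y_i\|^p$. This is the Euclidean form of the inequality of [BE65]. It follows by induction from

$$\|x+y\|^p\le\|x\|^p+p\|x\|^{p-2}\langle x,y\rangle+2\|y\|^p .$$

In particular, averaging $m$ samples multiplies $\sigma_0$ and $\sigma_1$ by at most $2m^{-r}$.

**Lemma 3.** *If $\sigma_1\le1$, then $\mathbb E\|\mathrm{Est}(\pi,m)-u_\pi\|^2\le Cm^{-2r}(\sigma_0^2+V_\pi)$ for an absolute constant $C$.*

*Proof.* One draw has mean $u_\pi$, and its deviation has $L^p$ norm at most $\sigma_0+2V_\pi^{1/2}$. Put $\tau=2m^{-r}(\sigma_0+2V_\pi^{1/2})$. Each average deviates by more than $t$ with probability at most $(\tau/t)^p$.

Suppose three averages are within $t$ of $u_\pi$. Then the selected average has two neighbours within $2t$. The two triples intersect, so the selected average is within $3t$ of $u_\pi$. Hence its error exceeds $3t$ with probability at most $10(\tau/t)^3$ for $t\ge\tau$. Integrating this tail proves the claim. □

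We use standard properties of envelopes. The function $f_s$ is convex and $(1/s)$-smooth, and $(f_{s'})_{s-s'}=f_s$. If $x^\circ$ attains the minimum defining $f_s(y)$, then $\nabla f_s(y)=(y-x^\circ)/s=\nabla f(x^\circ)$.

**Lemma 4.** *Let $\varphi$ be $(1/s)$-smooth, let $\ell\le\varphi$ be affine, and put $\Gamma=\varphi(y)-\ell(y)$. Then*

$$\|\nabla\varphi(y)-\nabla\ell\|^2\le2\Gamma/s,\qquad \varphi(x)-\ell(x)\le2\Gamma+\|x-y\|^2/s\quad\text{for all }x.$$

*Proof.* A gradient step of size $s$ from $y$ on the nonnegative function $\varphi-\ell$ gives the first bound. The quadratic upper bound at $y$ and Young's inequality then give the second. □

## B Proof of Lemma 1

*Proof.* We prove the lemma with the stronger bound $(\mathbb EV_\pi)^{1/2}\le(3-s^{-a/8})G$. Let $s_0$ be sufficiently large in terms of $p,\delta,\eta$, and write $u^\circ=\nabla f_s(y)$. In this appendix $C$ is an absolute constant.

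### B.1 The Range $1\le s\le s_0$

Let $x^\circ=y-su^\circ$. Starting at $y$, iterate

$$x\leftarrow x-\tfrac12\big(\mathrm{Est}(x,m)+(x-y)/s\big).$$

By Lemma 3, the root mean square distance $d_j$ to $x^\circ$ satisfies $d_0\le s_0G$ and

$$d_{j+1}\le\big(1-\tfrac1{2s_0}\big)d_j+Cm^{-r}(G+d_j).$$

Thus a constant batch size and a constant number of steps give $d_j^2\le\eta s_0^{-a}G^2$. Return the final point $x$ as $\pi$. Then

$$\Gamma_s(y,\pi)=(f-\ell_\pi)(x^\circ)+\tfrac s2\|u_\pi-u^\circ\|^2\le s\|x-x^\circ\|^2,$$

and $(\mathbb EV_\pi)^{1/2}\le2G$. Choose $A\ge1$ to cover this cost.

### B.2 The Range $s>s_0$

We recurse on $s'=s^{1-a}$. Put

$$S=s-s',\qquad \vartheta=\sqrt{s'/(8s)},\qquad \varphi=f_{s'},\qquad \rho(x)=\|x-y\|^2/(2S).$$

The minimizer of $\varphi+\rho$ is $x^\circ=y-Su^\circ$, and $\nabla\varphi(x^\circ)=u^\circ$.

A *call at $w$* computes $\pi=\mathrm{Snap}(w,s')$ and $g=\mathrm{Est}(\pi,\lceil\sqrt{s'}\rceil)$. It determines the affine minorant $\ell=\ell_\pi-\frac{s'}2\|u_\pi\|^2$ of $\varphi$, the gap $\Gamma=(\varphi-\ell)(w)$, and the error $e=g-u_\pi$. The induction hypothesis and Lemma 3 give, for large $s_0$,

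$$\mathbb E[2\Gamma+4S\|e\|^2]\le3\eta\,s'^{\,1-a}\big(\|\nabla\varphi(w)\|^2+\sigma_0^2\big),\tag{3}$$

because $Ss'^{\,-r}\le s^{-a}s'^{\,1-a}$.

Set $x_0=y$, and let $(\Pi_0,\Lambda_0,v_0)$ be the triple $(\pi,\ell,g)$ of a call at $y$. Write $z_j=y-Sv_j$. At step $j$, make a call at $w_j=(1-\vartheta)x_j+\vartheta z_j$ and update

$$(\Pi,\Lambda,v)_{j+1}=(1-\vartheta)(\Pi,\Lambda,v)_j+\vartheta(\pi_j,\ell_j,g_j),\qquad x_{j+1}=(1-\vartheta)x_j+\vartheta z_{j+1}.$$

Return $\Pi_J$, where $J=\lceil16\vartheta^{-1}\log s\rceil$.

**Potential.** Put

$$\bar e_j=v_j-\nabla\Lambda_j,\qquad Q_j=(\varphi+\rho)(x_j)-(\Lambda_j+\rho)(z_j),\qquad P_j=Q_j+\tfrac{4S}\vartheta\|\bar e_j\|^2 .$$

The gradient of $\Lambda_j+\rho$ at $z_j$ is $-\bar e_j$. Therefore

$$P_j\ge\big[(\varphi+\rho)(x_j)-f_s(y)\big]+\big[f_s(y)-\min(\Lambda_j+\rho)\big]+\tfrac{3S}\vartheta\|\bar e_j\|^2 .\tag{4}$$

By Lemma 4, the first bracket is at least $\frac{s'}2\|\nabla\varphi(x_j)-u^\circ\|^2+\frac1{2S}\|x_j-x^\circ\|^2$. By Lemma 4 applied to $\varphi_S$, the second is at least $\frac S2\|\nabla\Lambda_j-u^\circ\|^2$. It follows that $\|z_j-x_j\|^2\le CSP_j$. Since $w_j-x_j=\vartheta(z_j-x_j)$, we get

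$$\|\nabla\varphi(w_j)-u^\circ\|^2\le CP_j/s'.\tag{5}$$

**One step.** Let $\zeta=z_{j+1}-z_j$, so that $x_{j+1}-w_j=\vartheta\zeta$. Lemma 4 and convexity give

$$(\varphi+\rho)(x_{j+1})\le(1-\vartheta)(\varphi+\rho)(x_j)+\vartheta(\ell_j+\rho)(z_{j+1})+2\Gamma_j+\frac{\|\zeta\|^2}{8S}.$$

We also have

$$(\Lambda_j+\rho)(z_{j+1})=(\Lambda_j+\rho)(z_j)-\langle\bar e_j,\zeta\rangle+\frac{\|\zeta\|^2}{2S}.$$

As $\vartheta\le1/2$, these imply $Q_{j+1}\le(1-\vartheta)Q_j+2\Gamma_j+2S\|\bar e_j\|^2$. Using $\|\bar e_{j+1}\|^2\le(1-\vartheta)\|\bar e_j\|^2+\vartheta\|e_j\|^2$ and (4), we obtain

$$P_{j+1}\le(1-\vartheta/3)P_j+2\Gamma_j+4S\|e_j\|^2 .$$

Since $a<1/8$, we have $s'^{\,-a}/\vartheta\le Cs^{-3a/8}$. Thus (3) and (5) give

$$\mathbb EP_{j+1}\le(1-\vartheta/4)\,\mathbb EP_j+6\eta s'^{\,1-a}G^2 .$$

Smoothness gives $\|\nabla\varphi(y)\|\le s^a\|u^\circ\|$, so $\mathbb EP_0\le Cs^{1+5a/2}G^2\le s^2G^2$. Hence

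$$\mathbb EP_j\le\big[(1-\vartheta/4)^js^2+C\eta s's^{-3a/8}\big]G^2,\qquad(1-\vartheta/4)^J\le s^{-4}.\tag{6}$$

**The two guarantees.** Jensen's inequality gives $\Lambda_J\le\ell_{\Pi_J}-\frac{s'}2\|u_{\Pi_J}\|^2$. So $\Gamma_s(y,\Pi_J)$ is at most the second bracket of (4). By (6), its mean is at most $\eta s^{1-a}G^2$.

In $\Pi_J$, the initial call has weight $(1-\vartheta)^J$ and call $j$ has weight $\vartheta(1-\vartheta)^{J-1-j}$. By (5) and (6), the weighted mean of $\mathbb E\|\nabla\varphi(w)-u^\circ\|^2$ over the calls is at most $Cs^{-3a/8}G^2$. The induction hypothesis and Minkowski's inequality yield

$$(\mathbb EV_{\Pi_J})^{1/2}\le(3-s'^{\,-a/8})(1+Cs^{-3a/16})G\le(3-s^{-a/8})G .$$

**Complexity Analysis:** The number of samples is at most

$$(J+1)\big(As'^{\,1/2+\delta}+5\lceil\sqrt{s'}\rceil\big)\le CAs^{1/2+\delta-a\delta}\log s\le As^{1/2+\delta}.$$

None of the requirements on $s_0$ involves $A$, so the induction closes. □

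## C Proof of Lemma 2

*Proof.* Shift $f$ so that $f(x^*)=0$. In this appendix, $C$ depends on $p$ but **not on $\gamma$**, while $C'$ may depend on both. Note that $\theta N\le C$.

We have $n_K\le N^{1-r}$ and $4^K\le N^{r/2}$. Once $\gamma\le1/3$ is fixed, we can therefore choose $\mu_0$ so that

$$1\le K<K^*,\qquad 2^Kn_K\le N,\qquad h\ge1,\qquad \lambda_k\le1/2 .$$

### C.1 Notation and Accuracy of the Snapshots

For the analysis, define every snapshot, using its own independent samples, whether or not the algorithm evaluates it. This does not change the law of the iterates.

Write $\ell_B=\ell_{\pi_B}$ and $u_B=u_{\pi_B}$, and put

$$e_B=g_B-u_B,\qquad\alpha_B=(f-\ell_B)(x_B)\ge0 .$$

At levels $k\ge1$, also put $d_B=g_B-v_B$ and $\Gamma_B=\Gamma_{s_k}(y_B+s_kv_B,\pi_B)$.

Let $G$ be as in Lemma 1 for this call of Snap. Lemma 4 gives $G^2\le2\|u_B\|^2+4\Gamma_B/s_k+\sigma_0^2$. For $\eta\le1/8$, Lemma 1 then gives $\mathbb EG^2\le4(\mathbb E\|u_B\|^2+\sigma_0^2)$. Since $s_k\ge n_k^2$, Lemmas 1 and 3 let us choose $\eta$ and $b$, depending only on $p$ and $\gamma$, so that

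$$\mathbb E\big[\|e_B\|^2+\Gamma_B/s_k\big]\le\gamma^2n_k^{-2a}\big(\mathbb E\|u_B\|^2+\sigma_0^2\big),\tag{7}$$

$$\mathbb E\|g_B^{(k)}-u_B\|^2\le\gamma^2n_k^{-2r}\big(\mathbb E\|u_B\|^2+\sigma_0^2\big).\tag{8}$$

In (7), $B$ has level $k$. In (8), $B$ has level $K$ and $k\ge K$. Terms involving $\Gamma_B$ are omitted at level $0$.

Fix a horizon $T\in[0,N]$ divisible by $n_K$. Let $\sum_k$ denote the sum over blocks of level $k$ in $[0,T)$, and define

$$H_k=h\sum\nolimits_k\mathbb E\|S_B\|^2,\qquad U_k=hn_k^2\sum\nolimits_k\mathbb E\|u_B\|^2,\qquad D_k=2^{7k}hn_k^2\sum\nolimits_k\mathbb E\|d_B\|^2,$$

$$I_k=hn_k^2\sum\nolimits_k\mathbb E\big[\|e_B\|^2+\Gamma_B/s_k\big],\qquad Y=hn_K^2\sum\nolimits_K\mathbb E\|Z_B\|^2 .$$

By induction on the level $k$ of $B$,

$$S_B-n_kg_B=\sum_{j=1}^k\ \sum_{\tilde B\subseteq B\text{ of level }j}\Big(\frac{\omega_{\tilde B}}{q_j}-1\Big)n_jd_{\tilde B}.\tag{9}$$

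Order the blocks by their last time, and then by level. Each $d_{\tilde B}$ is determined before its own coin, so the terms of (9) are martingale differences. In particular, (9) has mean zero given the history at the start of $B$.

### C.2 The Energy Inequality

Put $\lambda_0=\theta$ and $c_k=n_k(1-\lambda_k)/\lambda_k$. For $k\ge1$ we have $c_k\le\gamma4^{-k}/\theta$ and $c_k\le c_{k-1}/2$. Define

$$A_k=\sum\nolimits_k\mathbb E\big[n_k\ell_B(z_B)-c_k\alpha_B-\tfrac{h_k}2\|S_B\|^2\big].$$

**Level $0$.** Smoothness gives $f(x_{t+1})\le f(y_t)-\frac12\|u_t\|^2+\frac12\|e_t\|^2$. Moreover,

$$f(y_t)=(1-\theta)(f(x_t)-\alpha_t)+\theta\ell_t(z_t).$$

Sum over $t$, divide by $\theta$, and use $\|u_t\|^2\ge\frac12\|g_t\|^2-\|e_t\|^2$. Since $26-h_0/(2h)\ge1$, this gives

$$\frac{\mathbb Ef(x_T)}\theta+\sum_{t<T}\mathbb Ef(x_t)+H_0\le\frac{f(x_0)}\theta+A_0+104I_0 .\tag{10}$$

**From level $k-1$ to level $k$.** Let $B$ have level $k$ and children $B'$. Let $m_B$ and $\bar e_B$ be the means of $\ell_{B'}$ and $e_{B'}$. Put

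$$\bar\alpha_B=(f-m_B)(x_B),\qquad S_B^-=\sum_{B'}S_{B'} .$$

We need four estimates.

*(a) Motion inside the block.* We have

$$\sum_{B'}n_{k-1}\ell_{B'}(z_{B'})=n_km_B(z_B)+\sum_{B'}\langle n_{k-1}u_{B'},z_{B'}-z_B\rangle .$$

By (9), we may replace $n_{k-1}u_{B'}$ by $S_{B'}-n_{k-1}e_{B'}$ in expectation. The vector $z_{B'}-z_B$ is $-h_{k-1}$ times the sum of $S$ over the earlier siblings of $B'$. Hence

$$\sum_{B'}\langle S_{B'},z_{B'}-z_B\rangle=\frac{h_{k-1}}2\Big(\sum_{B'}\|S_{B'}\|^2-\|S_B^-\|^2\Big).$$

By Cauchy–Schwarz, the terms with $e_{B'}$ contribute at most $5M\sqrt{I_{k-1}H_{k-1}}$ in expectation, summed over all $B$.

*(b) Replacing the lower model.* The affine function $m_B$ lies below $f$, so its envelope lies below $f_{s_k}$. Evaluating at $y_B+s_kv_B$ and using the definition of $\Gamma_B$ gives

$$(\ell_B-m_B)(y_B)\ge\tfrac{s_k}2\big(\|u_B-v_B\|^2-\|\bar e_B\|^2\big)-\Gamma_B .$$

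The left side equals $(1-\lambda_k)(\bar\alpha_B-\alpha_B)+\lambda_k(\ell_B-m_B)(z_B)$. We also have $\|u_B-v_B\|^2\ge\frac12\|d_B\|^2-\|e_B\|^2$ and $n_ks_k/\lambda_k=104\cdot2^{7k}hn_k^2$. Therefore

$$\sum\nolimits_k\mathbb E\,n_km_B(z_B)\le\sum\nolimits_k\mathbb E\big[n_k\ell_B(z_B)+c_k(\bar\alpha_B-\alpha_B)\big]-26D_k+104\cdot2^{7k}(MI_{k-1}+I_k).$$

*(c) The gap of the averaged model.* Index the blocks of level $k-1$ by $i$. In this paragraph, write $\ell_i,u_i,\alpha_i,x_i$ for their data. Since $\ell_i\le f$,

$$0\le(f-\ell_{i+j})(x_i)\le\alpha_i+\alpha_{i+j}+\langle u_{i+j}-u_i,x_{i+j}-x_i\rangle .$$

If $i$ is the first child of $B$, then $\bar\alpha_B$ is the mean of the middle expression over $0\le j<M$. By nonnegativity, we may extend the sum from first children to all pairs $(i,i+j)$ within the horizon. Thus

$$\sum\nolimits_k\mathbb E\bar\alpha_B\le2\sum\nolimits_{k-1}\mathbb E\alpha_B+X_{k-1},\qquad X_{k-1}:=\max_{0\le j<M}\mathbb E\sum_i\langle u_{i+j}-u_i,x_{i+j}-x_i\rangle .$$

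*(d) Decreasing the step.* For $\tau=2^{-k}/10$ we have $\|S_B^-\|^2\ge(1-\tau)\|S_B\|^2-\tau^{-1}\|S_B-S_B^-\|^2$. Also

$$h_{k-1}-h_k=2^{-k}h,\qquad h\sum\nolimits_k\mathbb E\|S_B-S_B^-\|^2=2^{-k}D_k .$$

Consequently,

$$-\tfrac{h_{k-1}}2\sum\nolimits_k\mathbb E\|S_B^-\|^2\le-\tfrac{h_k}2\sum\nolimits_k\mathbb E\|S_B\|^2-2^{-k-2}H_k+25D_k .$$

Combining (a)–(d) with $2c_k\le c_{k-1}$ yields

$$A_{k-1}\le A_k-2^{-k-2}H_k-D_k+\mathrm{err}_k,\tag{11}$$

where

$$\mathrm{err}_k=5M\sqrt{I_{k-1}H_{k-1}}+104\cdot2^{7k}(MI_{k-1}+I_k)+c_kX_{k-1}.$$

**Level $K$.** Across a block $B$ of level $K$, the iterate $z$ moves by $-h(S_B+n_KZ_B)$. Given the history at the start of $B$, the vector $S_B+n_KZ_B$ has the same mean as $n_Kg_B^{(K^*)}$. Since $\ell_B(x^*)\le0$, we also have $\ell_B(z_B)\le\langle u_B,z_B-x^*\rangle$. Expanding $\|z-x^*\|^2$, telescoping, and using $h_K\ge4h$ gives

$$A_K\le\frac{\|x_0-x^*\|^2-\mathbb E\|z_T-x^*\|^2}{2h}-H_K+Y+\mathrm{bias},\tag{12}$$

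where $\mathrm{bias}=n_K\sum_K\mathbb E\langle u_B-g_B^{(K^*)},z_B-x^*\rangle$.

Define the energy

$$\mathcal E_T=\frac{\mathbb Ef(x_T)}\theta+\sum_{t<T}\mathbb Ef(x_t)+\frac{\mathbb E\|z_T-x^*\|^2}{2h}+H_0+H_K+\sum_{k=1}^K\big(2^{-k-2}H_k+D_k\big).$$

Adding (10)–(12), we obtain

$$\mathcal E_T\le\mathcal E_0+104I_0+\sum_{k=1}^K\mathrm{err}_k+Y+\mathrm{bias}.\tag{13}$$

### C.3 The Error Terms

Put $W=hN^{2-2r}\sigma_0^2$ and $\mathcal E=W+\max_T\mathcal E_T$. This is finite, because Lemmas 1 and 3 give finite second moments at every step. We show that the terms after $\mathcal E_0$ in (13) total at most $C\gamma\mathcal E$.

**Estimation errors.** Orthogonality in (9) gives

$$h\sum\nolimits_k\mathbb E\|S_B-n_kg_B\|^2\le\sum_{j=1}^k2^{-j}D_j\le\mathcal E .$$

So $U_k\le3(H_k+\mathcal E+I_k)$. By (7) and $n_k^{1-a}\le N^{1-2r}$,

$$I_k\le\gamma^2n_k^{-2a}(U_k+hn_kN\sigma_0^2)\le\gamma^2\big(n_k^{-2a}U_k+n_k^{-a}W\big).$$

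Since $H_k\le2^{k+2}\mathcal E$, $\gamma\le1/3$ and $n_k^a\ge2^{10k}$, we conclude that

$$U_k\le C2^k\mathcal E,\qquad I_k\le C\gamma^22^{-10k}\mathcal E.\tag{14}$$

This bounds $104I_0$, and the first two terms of $\mathrm{err}_k$ summed over $k$, by $C\gamma\mathcal E$.

**The top level.** Maximality of $K$ gives $N^{1-2r}\le Mn_K2^{-10K}$. Hence

$$\Xi:=N^{1-2r}\big(U_K/n_K+hN\sigma_0^2\big)\le C\mathcal E .$$

At level $K$ we have $\mathbb E\|z_B-x^*\|^2\le2h\mathcal E$. So (8) and Cauchy–Schwarz give $\mathrm{bias}\le\gamma\sqrt{2\Xi\mathcal E}\le C\gamma\mathcal E$. Similarly, (8) and Minkowski's inequality give

$$\sqrt Y\le C\gamma\sum_{k=K+1}^{K^*}\Big(\frac{n_k^{-2r}n_KN^{2r-1}\,\Xi}{q_k}\Big)^{1/2}=C\gamma\sqrt\Xi\sum_{k=K+1}^{K^*}\Big(\frac{n_k}N\Big)^{(1-2r)/4}.$$

The sum is geometric because $r<1/2$. Thus $Y\le C\gamma^2\mathcal E$.

**Variation of the iterates.** It remains to bound $X_k$. For a random sequence $\chi$, put

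$$|\chi|^2=\sum_{t<T}\mathbb E\|\chi_t\|^2,\qquad \mathcal Q_k(\chi)=\sum_{i<T/n_k}\mathbb E\|\chi_{(i+1)n_k}-\chi_{in_k}\|^2 .$$

Let $\chi^{[k]}_t$ be the value of $\chi$ at the start of the level-$k$ block containing $t$. The difference $\chi^{[j]}_t-\chi_t^{[j+1]}$ is a sum of fewer than $M$ increments over sibling blocks of level $j$. Therefore

$$|\chi-\chi^{[k]}|\le M\sum_{j<k}\sqrt{n_j\mathcal Q_j(\chi)}.\tag{15}$$

By line 4 of Algorithm 1, the increment of $z$ across a block $B$ of level $k$ has three parts:

- the term $-h_kS_B$;
- the term $h_{j-1}S_{\tilde B}^--h_jS_{\tilde B}$, for each ancestor $\tilde B$ of level $j$ that ends with $B$;
- the term $(h_K-h)S_{\tilde B}-hn_KZ_{\tilde B}$, if a block $\tilde B$ of level $K$ ends with $B$.

In the norm $(\sum_k\mathbb E\|\cdot\|^2)^{1/2}$, these are bounded respectively by

$$5\sqrt{hH_k},\qquad\sum_{j=1}^K\Big(2^{-j}\sqrt{hH_j}+5\sqrt{2^{-j}hD_j}\Big),\qquad4\sqrt{hH_K}+\sqrt{hY}.$$

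Thus $\mathcal Q_k(z)\le C2^kh\mathcal E$. Applying (15) at level $K$ and using $2^Kn_K\le N$ gives $|z-x^*|^2\le CNh\mathcal E$. Strong convexity gives $|x-x^*|^2\le2\mathcal E/\theta^2\le CNh\mathcal E$.

Put $\nu_t=z_t-x_t$, so that $x_{t+1}-x_t=\theta\nu_t-g_t$. Since $|g|^2\le\mathcal E/h$,

$$\mathcal Q_k(x)\le2n_k\big(\theta^2|\nu|^2+|g|^2\big)\le Ch\mathcal E .$$

Hence $\mathcal Q_k(\nu)\le C2^kh\mathcal E$. Also $\nu_0=0$, and the definition of $\mathcal E_T$ gives $\mathbb E\|\nu_T\|^2\le Ch\mathcal E$.

Now set $\nu_t=g_t=0$ outside $[0,T)$, and extend $x$ by constants outside $[0,T]$. Let $|\cdot|$ and $\mathcal Q_k$ sum over all integers. The recursion for $x$ and the bound on $\mathcal Q_k(\nu)$ remain valid.

**Summation by parts.** Fix $k<K$ and $1\le j<M$, and write $n=n_k$. By (15),

$$|\nu_{\cdot+jn}-\nu|\le2|\nu-\nu^{[k]}|+j\sqrt{n\mathcal Q_k(\nu)}\le C\sqrt{2^knh\mathcal E}.$$

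For $i\in\mathbb Z$, let $w_i=x_{(i+j)n}-x_{in}$. Then

$$w_{i+1}-w_i=\sum_{t=in}^{(i+1)n-1}\big[\theta(\nu_{t+jn}-\nu_t)-(g_{t+jn}-g_t)\big].$$

Using $1/h=104^2\theta^2h$, we get

$$\Psi:=\sum_{i\in\mathbb Z}\mathbb E\|w_{i+1}-w_i\|^2\le C2^k\theta^2n^2h\mathcal E .$$

Let $\tilde w_i=w_i$ for $0\le i<T/n-j$, and $\tilde w_i=0$ otherwise. The sequences $w$ and $\tilde w$ differ at no more than $2M$ indices. Each of these is within $M$ of an index where $w$ vanishes. It follows that $\sum_i\mathbb E\|\tilde w_{i-j}-\tilde w_i\|^2\le C\Psi$.

Let $u_i$ be the slope $u_B$ of the $i$-th block of level $k$. By (14),

$$\mathbb E\sum_{0\le i<T/n-j}\langle u_{i+j}-u_i,w_i\rangle=\mathbb E\sum_{0\le i<T/n}\langle u_i,\tilde w_{i-j}-\tilde w_i\rangle\le C\sqrt{\frac{U_k\Psi}{hn^2}}\le C2^k\theta\mathcal E .$$

Thus $c_kX_{k-1}\le C\gamma2^{-k}\mathcal E$, and these terms also sum to at most $C\gamma\mathcal E$.

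### C.4 Contraction

Choose $\gamma$ so that the error terms in (13) total at most $\mathcal E/2$. Maximizing over $T$ gives $\mathcal E\le2(\mathcal E_0+W)$. By strong convexity, $\mathcal E_0\le105f(x_0)/\theta$. Therefore

$$\mathbb Ef(\hat x)\le\frac{\mathcal E}N\le\frac{210f(x_0)}{\theta N}+2hN^{1-2r}\sigma_0^2\le\frac{f(x_0)}4+\frac{C\sigma_0^2N^{-2r}}\mu .$$

**Complexity Analysis:** Choose $\delta$ in Lemma 1 so that $(2^9M^2)^\delta\le\sqrt2$. Given its children, a snapshot of level $k$ costs at most

$$As_k^{1/2+\delta}+5bn_k\le C'2^{5k}n_k$$

samples. Including all its descendants at most doubles this bound. So line 1 costs $5bN$ samples, and line 2 has expected cost at most

$$\sum_{k=1}^K\frac N{n_k}\,2^{-6k}\cdot C'2^{5k}n_k\le C'N .$$

Line 3 has expected cost at most

$$C'\sum_{k=K+1}^{K^*}\frac{Nq_k}{n_K}\big(2^{5K}n_K+n_k\big)\le C'N\Big[2^{5K}\Big(\frac{n_K}N\Big)^{1/2-r}+\sum_{k=K+1}^{K^*}\Big(\frac{n_k}N\Big)^{1/2-r}\Big].$$

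This is at most $C'N$, because $(N/n_K)^{1/2-r}\ge N^{r(1/2-r)}\ge2^{10K}$. Finally, Snap and Est use fixed numbers of samples, so the total depends only on the coins. □

## D Proofs of Theorem 1 and Corollary 1

### D.1 Strongly Convex Objectives

Rescale so that $L=1$, and replace $\mu$ by $\min\{\mu,\mu_0\}$. The replacement changes (2) by a factor depending only on $p$.

For $i=1,\dots,\lceil\log_2(\Delta/\varepsilon)\rceil$, run Algorithm 1 from the previous output. In epoch $i$, treat an average of

$$m_i=\Big\lceil1+(2\sigma_1)^{1/r}+\frac1N\Big(\frac{8C\sigma_0^2\,2^i}{\mu\Delta}\Big)^{1/(2r)}\Big\rceil$$

samples as one sample, with $C$ as in Lemma 2. By Appendix A, this problem is normalized and its additive noise is at most $2\sigma_0m_i^{-r}$. The expected gaps therefore satisfy

$$\Delta_i\le\Delta_{i-1}/4+2^{-i-1}\Delta .$$

By induction, $\Delta_i\le2^{-i}\Delta$.

**Complexity Analysis:** The expected number of samples is at most $CN\sum_im_i$. Since $N=\mathcal O(\sqrt\kappa)$ and the last terms of the $m_i$ grow geometrically, this is at most (2).

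For a deterministic budget, draw all coins in advance. Redraw them until the resulting cost is at most twice its mean. This conditions on an event of probability at least $1/2$, so it at most doubles the expected gap. Replacing $\varepsilon$ by $\varepsilon/2$ proves (ii), and (i) is the case $\sigma_0=0$. □

### D.2 Convex Objectives

We use the reduction of [AH16]. Let $\mu_i=2^{-i}L$ and $f^i=f+\frac{\mu_i}2\|\cdot-x_0\|^2$. The minimizer of $f^i$ is within $R$ of $x_0$, so

$$\|\nabla f\|\le2\|\nabla f^i\|+\mu_iR .$$

Thus $f^i$ satisfies Assumption 4 with parameters $\sigma_0+2\sigma_1\mu_iR$ and $4\sigma_1$.

The point $x_0$ has $f^0$-gap at most $\mu_0R^2$. A point with expected $f^{i-1}$-gap at most $\mu_{i-1}R^2$ has expected $f^i$-gap at most $3\mu_iR^2$. Theorem 1 reduces this to $\mu_iR^2$ with

$$\mathcal O\Big((1+\sigma_1^{1/r})\sqrt{L/\mu_i}+\big(\sigma_0/(\mu_iR)\big)^{1/r}\Big)$$

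samples. Stop at the first $i$ with $\mu_iR^2\le\varepsilon/2$. The expected $f$-gap is then at most $\frac32\mu_iR^2\le\varepsilon$, and the costs sum geometrically. □

## E Proof of Theorem 2

*Proof.* We prove the two terms of (2) separately. Both arguments adapt standard constructions. The first uses Nesterov's chain [Nes04] with a random rotation [WS16], and the second uses a rare-event test [NY83, ZKV+20]. For $\omega\sim\mathrm{Bernoulli}(q)$, note that

$$\mathbb E|\omega/q-1|^p\le2q^{1-p}.\tag{16}$$

### E.1 Multiplicative Noise

Rescale so that $L=2$ and $\mu=2/\kappa$. Define $\varrho\in(0,1)$ by $(1-\varrho)^2=8\mu\varrho$. Since $\kappa\ge64$, we have $\varrho\ge e^{-8/\sqrt\kappa}$.

Let $v_1,\dots,v_m$ be uniformly random orthonormal vectors in $\mathbb R^d$. Put $\rho(x)=\sqrt{1+\|x\|^2}$. For small $\tau>0$, define

$$\psi_j=\langle v_j-v_{j+1},x\rangle-\tau\rho(x)\quad(j<m),\qquad\psi_m=\sqrt{1-\varrho}\,\langle v_m,x\rangle-\tau\rho(x),$$

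$$f(x)=-\frac{2\mu}{1-\varrho}\langle v_1,x\rangle+\frac18\sum_{j=1}^m\max\{\psi_j,0\}^2+\mu\|x\|^2 .$$

We have $\psi_j\le2\rho$ and $\|\nabla^2\rho\|\le1/\rho$. The gradient of $f$ is locally Lipschitz, and almost everywhere its Hessian has spectrum in $[2\mu-\mathcal O(\tau m),\,1+2\mu+\mathcal O(\tau m)]$. So Assumptions 1 and 2 hold for small $\tau$.

At $\tau=0$, differentiation shows that

$$x^*=\sum_j\varrho^{j-1}v_j,\qquad f(0)-f(x^*)=\frac{\mu}{1-\varrho}.$$

The minimizer always lies in the span of the $v_j$, so both quantities are continuous in $\tau$ uniformly in $d$.

Take $F=(\omega/q)f$ with $q=\min\{1,(2/\sigma_1^p)^{1/(p-1)}\}$. Assumptions 3 and 4 hold, by (16) if $q<1$ and trivially if $q=1$. With probability at least $3/4$, at most $T=\lfloor8qn\rfloor$ queries involve a sample with $\omega=1$. Call these queries *informative*.

Say that $x$ is *$j$-quiet* if $|\langle v_i,x\rangle|\le\tau\rho(x)/2$ for all $i\ge j$. At such a point, the terms with index $i\ge j$ contribute nothing to $\nabla f$.

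Consider a modified run in which the $j$-th informative query is answered with those terms deleted. Its answer involves only $v_1,\dots,v_j$, so its query point involves only $v_1,\dots,v_{j-1}$. By Chebyshev's inequality, that point fails to be $j$-quiet with probability at most $4m/(\tau^2(d-m))$. When there are at most $T$ informative queries, the same bound applies to the output with $j=T+1$.

For large $d$, it follows that with probability at least $1/2$ the true and modified runs coincide and the output $\hat x$ is $(T+1)$-quiet. On this event, either $\|\hat x\|>2\|x^*\|$, or the coordinates of $\hat x$ beyond $T$ are $\mathcal O(\tau)$. Taking $m$ large and then $\tau$ small, we get in both cases

$$\|\hat x-x^*\|^2\ge\frac{2\varrho^{2T}}{3(1-\varrho^2)},\qquad f(\hat x)-f(x^*)\ge\frac{\varrho^{2T}}8\big(f(0)-f(x^*)\big).$$

Replacing $f(x)$ by $t^2f(x/t)$ for a suitable $t$ makes the initial gap equal to $\Delta$, and preserves the argument. Hence

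$$\varepsilon\ge\frac\Delta{16}\,e^{-128qn/\sqrt\kappa}.$$

Since $\varepsilon\le\Delta/256$, this gives $n\ge c_p(1+\sigma_1^{1/r})\sqrt\kappa\log(\Delta/\varepsilon)$.

### E.2 Additive Noise

Let $v=\sqrt{32\mu\varepsilon}$ and $q=(2v^p/\sigma_0^p)^{1/(p-1)}$. If $\sigma_0=0$ or $q\ge1$, the second term of (2) is bounded in terms of $p$, and E.1 suffices.

Otherwise take $d=1$ and $F(x,\xi)=\mu x^2/2-\xi x$, with either $\xi=0$ or $\xi=v\omega/q$. Both problems satisfy the assumptions by (16), and their initial gaps are at most $16\varepsilon\le\Delta$. At every point, their two gaps sum to at least $v^2/(4\mu)=8\varepsilon$.

If $n\le1/(4q)$, all samples of the second problem vanish with probability at least $3/4$. The two expected errors then sum to at least $6\varepsilon$, a contradiction. Therefore

$$n>\frac1{4q}\ge c_p\Big(\frac{\sigma_0^2}{\mu\varepsilon}\Big)^{1/(2r)}.$$

Combining this with E.1 proves the theorem. □
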